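\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ball}{\mathcal{B}}

\begin{document}
\title{The Dispersion of Stationary Sources: When Does a Central Limit Theorem for the Tilted Information Suffice?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tian and Kostina conjectured that the dispersion of lossy compression equals the limiting variance of the $\mathsf d$-tilted information whenever the latter obeys a central limit theorem (CLT). We study this conjecture for stationary sources on standard Borel alphabets with a separable distortion measure, assuming a first-moment condition and the existence of optimal test channels. We prove that for every strongly mixing source the conjecture is true at almost every distortion level at which the rate-distortion function has positive curvature. No mixing rate is required. Without mixing, at almost every such level $d$ where the CLT holds, the Gaussian approximation is valid if and only if the per-letter distortion of the optimal $n$-letter test channel is $d+o(n^{-1/4})$ in probability. We also show that the conjecture as stated is false. For each $\gamma<1$ there are a strongly mixing twelve-valued source under squared error and a level of positive curvature at which the tilted information obeys a CLT at the Berry--Esseen rate, yet the best code needs $n^\gamma$ nats more than the rate-distortion limit. Finally, if the normalized tilted information is also asymptotically equicontinuous in the slope, then the conjecture holds without mixing or curvature, at any level where the rate-distortion function has a nonzero derivative.
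\end{abstract}

\section{Introduction}

The rate-distortion function $\R(d)$ gives the least rate at which long blocks of an ergodic source can be reproduced within distortion $d$~\cite{shannon}. At blocklength $n$, with distortion allowed to exceed $d$ with probability $\epsilon$, the least rate is a number $R(n,d,\epsilon)$. For memoryless sources, Ingber and Kochman~\cite{IK} and Kostina and Verd\'u~\cite{KV} showed under regularity conditions that
\begin{equation}
R(n,d,\epsilon)=\R(d)+\sqrt{\frac{V}{n}}\,Q^{-1}(\epsilon)+o\Big(\frac1{\sqrt n}\Big)
\quad\text{for every }\epsilon\in(0,1).
\label{eq:GA}
\end{equation}
The constant $V$, called the dispersion, is the variance of the $\mathsf d$-tilted information. The same variance had appeared in the variable-length results of Kontoyiannis~\cite{Kont}.

Tian and Kostina~\cite{TK} obtained the first expansion of this kind for a source with memory, the Gauss-Markov source. They found that $V$ equals
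\begin{equation}
\V(d)\triangleq\limsup_{n\to\infty}\frac1n\Var[\jmath_n(\X,d)],
\label{eq:V}
\end{equation}
where $\jmath_n$ is the tilted information of the whole block $\X$. They closed by asking how widely this formula applies, and conjectured that it does so whenever a result of CLT type holds for $\jmath_n(\X,d)$~\cite[Sec.~VI]{TK}. It has since been proved for nonstationary Gauss-Markov sources~\cite{TK2}, and for Gaussian autoregressive sources and a class of sources with independent components~\cite{Tasci}. All of these have independent components in suitable coordinates.

One half of the conjecture is immediate: a CLT and the converse bound of~\cite{KV} give the inequality $\ge$ in~\eqref{eq:GA}. The difficulty is achievability. The tilted information measures rate plus a multiple of distortion, while a code must meet a distortion threshold. The proofs just cited pass from one to the other using the product form of the optimal test channel. For a general source with memory that channel is unknown.

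In this paper, we treat the conjecture for stationary sources without using any structure of the optimal channel. Under the standing assumptions of Section~\ref{sec:info}, we prove the following. A level $d$ is called \emph{regular} if $\R$ has a positive, finite second derivative there.
\begin{itemize}
\item For every strongly mixing source, the conjecture holds at almost every regular level (Theorem~\ref{thm:main}).
\item For every stationary source, at almost every regular level where the CLT holds, \eqref{eq:GA} with $V=\V(d)$ is equivalent to concentration of the optimal channel's total distortion within $o(n^{3/4})$ of $nd$ (Theorem~\ref{thm:criterion}).
\item The conjecture can fail at a regular level of a strongly mixing source under squared error, with infinite operational dispersion (Theorem~\ref{thm:counter}).
\item Under an equicontinuity condition in the slope, the conjecture holds for every stationary source at each level where $\R$ has a nonzero derivative (Theorem~\ref{thm:uniform}).
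\end{itemize}
As in the conjecture, the CLT is a hypothesis of the positive results.

The main idea is that the tilted information at \emph{neighboring} levels controls the distortion of the optimal channel. Finite dispersion near $d$ confines the distortion error to $O(n^{3/4})$, and mixing improves this to $o(n^{3/4})$. An encoder can then cancel the error over a sequence of shrinking sub-blocks, at a cost of $o(\sqrt n)$ nats.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:results} states the results and tools. Section~\ref{sec:converse} contains the necessity proof and the counterexample, and Section~\ref{sec:ach} the achievability proofs. Section~\ref{sec:conclusion} lists open problems.

\emph{Notations:} Boldface letters denote blocks. Logarithms are natural, $Q$ is the standard normal tail function, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. We write $o_P$ and $O_P$ for orders in probability. The letter $C$ denotes a constant that may depend on the source and on $d$, and may change between lines. The letter $\xi$, with or without subscripts, denotes a nonnegative random variable with $\PP[\xi>z]\le e^{-z}$ for all $z\ge0$. Thus $\E\xi\le1$ and $\E\xi^2\le2$.

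\section{Problem Formulation}
\label{sec:model}

\subsection{Operational definitions}

The source $\{X_i\}_{i\in\mathbb Z}$ is stationary. The source alphabet $\mathcal X$ and the reproduction alphabet $\mathcal Y$ are standard Borel, and $\rho\colon\mathcal X\times\mathcal Y\to[0,\infty)$ is measurable. Put $\X=(X_1,\dots,X_n)$ and
\[
\rho_n(\x,\y)=\sum_{i=1}^n\rho(x_i,y_i),\qquad
\ball(\x,d)=\{\y:\rho_n(\x,\y)\le nd\}.
\]
A codebook in $\mathcal Y^n$ \emph{covers} $\x$ if it meets $\ball(\x,d)$. Let $M^\star(n,d,\epsilon)$ be the least size of a codebook that covers $\X$ with probability at least $1-\epsilon$, and let $R(n,d,\epsilon)=\frac1n\log M^\star(n,d,\epsilon)$. The operational dispersion is~\cite[Def.~7]{KV}
\[
V(d)\triangleq\lim_{\epsilon\to0}\limsup_{n\to\infty}
n\Big(\frac{R(n,d,\epsilon)-\R(d)}{Q^{-1}(\epsilon)}\Big)^2 .
\]

Let $\alpha(k)$ be the supremum of $|\PP[A\cap B]-\PP[A]\PP[B]|$ over $A\in\sigma(X_i:i\le0)$ and $B\in\sigma(X_i:i\ge k)$. The source is \emph{strongly mixing} if $\alpha(k)\to0$.

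\subsection{Informational definitions}
\label{sec:info}

Define the convex functions
\begin{equation}
\R_n(d)\triangleq\frac1n\inf_{P_{\Y|\X}:\,\E\rho_n(\X,\Y)\le nd}I(\X;\Y),
\qquad
\R(d)\triangleq\lim_n\R_n(d)=\inf_n\R_n(d).
\label{eq:RDF}
\end{equation}
We make two standing assumptions, of the kind made in~\cite{KV,TK}.
\begin{enumerate}
\item $\E[\min_{y\in E}\rho(X_1,y)]<\infty$ for some finite set $E\subset\mathcal Y$.
\item On an open interval $\mathcal I$, every $\R_n$ is finite and strictly decreasing, and the infimum in~\eqref{eq:RDF} is attained.
\end{enumerate}
A \emph{level} is a point of $\mathcal I$. The assumptions hold for finite alphabets, with $\mathcal I=(d_{\min},d_{\max})$. They also hold for real sources of finite variance under squared error, with $\mathcal I=(0,\Var[X_1])$.

Let $\Y^\star$ attain $\R_n(d)$, and let $\lambda_n(d)=-\R_n'(d)>0$. The $\mathsf d$-tilted information is
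\[
\jmath_n(\x,d)\triangleq-\lambda_n(d)nd-\log\E\big[e^{-\lambda_n(d)\rho_n(\x,\Y^\star)}\big].
\]
We abbreviate $\jmath_n(d)=\jmath_n(\X,d)$ and $S_n(d)=\rho_n(\X,\Y^\star)$. We use the following facts, due to Csisz\'ar~\cite{Csiszar}; see also~\cite[Properties~1 and~2]{KV}:
\begin{gather}
\log\frac{dP_{\Y^\star|\X=\x}}{dP_{\Y^\star}}(\y)=\jmath_n(\x,d)-\lambda_n(d)\big(\rho_n(\x,\y)-nd\big),
\label{eq:gibbs}\\
\E\exp\big\{\jmath_n(d)-\lambda_n(d)(\rho_n(\X,\y)-nd)\big\}\le1\quad\text{for all }\y,
\label{eq:KKT}\\
\E[\jmath_n(d)]=n\R_n(d),\qquad \E[S_n(d)]=nd.
\label{eq:means}
\end{gather}
The derivative $\R_n'(d)$ exists: \eqref{eq:gibbs} holds for every supporting slope, and two different slopes would make $\X$ and $\Y^\star$ independent. Applying~\eqref{eq:KKT} in both directions shows that $\jmath_n(d)+\lambda_n(d)nd$ is almost surely the same for all optimizers with the same slope. We write $\tilde\jmath_n(d)=\jmath_n(d)-n\R_n(d)$.

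\subsection{The conjecture}

We say that \emph{the CLT holds at $d$} if $\V(d)<\infty$ and
\[
G_n\triangleq\frac{\jmath_n(d)-n\R(d)}{\sqrt n}\ \Longrightarrow\ \mathcal N(0,\V(d)).
\]
The conjecture of~\cite{TK} is that $V(d)=\V(d)$ in this case. Our positive results give the stronger conclusion~\eqref{eq:GA} with $V=\V(d)$. Define
\begin{equation}
\mathcal D\triangleq\big\{d\in\mathcal I:\ \V(d)<\infty\ \text{ and }\ \R_n(d)-\R(d)=o(n^{-1/2})\big\}.
\label{eq:D}
\end{equation}
If the CLT holds at $d$, then $d\in\mathcal D$. Indeed, a tight sequence with bounded variances is bounded in $L^2$, so $\E G_n\to0$.

Since $\R$ is convex, at almost every level $d$ there are $\lambda,\kappa\ge0$ with
\begin{equation}
\R(d+s)=\R(d)-\lambda s+\tfrac12\kappa s^2+o(s^2),\qquad s\to0.
\label{eq:regular}
\end{equation}
A level is \emph{regular} if~\eqref{eq:regular} holds with $\kappa>0$. This forces $\lambda>0$ and $\R(d)>0$.

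\subsection{Related work}

Kontoyiannis~\cite{Kont} and Kontoyiannis and Zhang~\cite{KZ} related optimal code lengths for arbitrary sources to probabilities of distortion balls, and bounded them from below by the tilted information. Second-order estimates of ball probabilities for memoryless codebook distributions are given in~\cite{YZ,DK}. The results of~\cite{DK} allow mixing sources, but memoryless codebooks generally do not attain $\R(d)$ when the source has memory.

Ta\c{s}\c{c}\i\ and Kostina~\cite{Tasci} obtained a remainder $O(\log n/n)$ for their classes of sources, which is sharper than ours. Krishnamachari~\cite{Krish} proved that the limit in~\eqref{eq:V} exists for symmetric binary Markov sources at interior points of differentiability of $\R$, and left achievability open. O\u{g}uz and Anantharam~\cite{OA} studied how long-range dependence passes to code lengths through the fluctuations of the source information. In our counterexample, the tilted information shows no such fluctuations, and the code length still pays for the long memory.

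\section{Main Results}
\label{sec:results}

\subsection{Preliminary: the lossy AEP}

For any distribution $\nu$ on $\mathcal Y^n$, integrating~\eqref{eq:KKT} gives
\begin{equation}
\E\big[e^{\jmath_n(d)}\,\nu(\ball(\X,d))\big]\le1.
\label{eq:ballconverse}
\end{equation}
Hence $-\log\nu(\ball(\X,d))\ge\jmath_n(d)-\xi$. We say that \emph{the lossy asymptotic equipartition property (AEP) holds at $d$} if this bound is attained to second order, that is, if some distributions $\nu_n$ satisfy
\[
-\log\nu_n(\ball(\X,d))=\jmath_n(d)+o_P(\sqrt n).
\]
We do not require $\nu_n=P_{\Y^\star}$.

\begin{lemma}
\label{lem:AEP}
Let $\R(d)>0$ and $0\le V<\infty$. Any two of the following statements imply the third: (i) the lossy AEP holds at $d$; (ii) $G_n\Rightarrow\mathcal N(0,V)$; (iii) the approximation~\eqref{eq:GA} holds with constant $V$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:tools}.
\end{proof}

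\subsection{Gaussian approximations for stationary sources}

\begin{theorem}
\label{thm:main}
Suppose that the source is strongly mixing. Then the lossy AEP holds at Lebesgue-almost every regular level in $\mathcal D$. Consequently, at almost every regular level $d$ at which the CLT holds, and for every $\epsilon\in(0,1)$,
\begin{equation}
R(n,d,\epsilon)=\R(d)+\sqrt{\frac{\V(d)}{n}}\,Q^{-1}(\epsilon)+o\Big(\frac1{\sqrt n}\Big).
\label{eq:main}
\end{equation}
Both conclusions hold without mixing if
\begin{equation}
\lim_{v\to u,\ v\in\mathcal D}\ \limsup_{n\to\infty}\frac1n\Var[\jmath_n(u)-\jmath_n(v)]=0
\quad\text{for all }u\in\mathcal D.
\label{eq:continuity}
\end{equation}
\end{theorem}

By Lemma~\ref{lem:AEP}, the reverse implication also holds. At almost every regular level in $\mathcal D$, such a source satisfies~\eqref{eq:GA} with a constant $V$ only if $G_n\Rightarrow\mathcal N(0,V)$.

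Theorem~\ref{thm:main} is derived from the following criterion.

\begin{theorem}
\label{thm:criterion}
For every stationary source and almost every regular level $d\in\mathcal D$, the lossy AEP holds at $d$ if and only if
\begin{equation}
S_n(d)=nd+o_P(n^{3/4}).
\label{eq:criterion}
\end{equation}
If the CLT holds at such a level, then~\eqref{eq:criterion} is necessary and sufficient for~\eqref{eq:main} to hold for all $\epsilon\in(0,1)$.
\end{theorem}

The exponent has a simple explanation. Correcting a distortion error $\Delta$ costs about $\lambda\Delta+\kappa\Delta^2/(2n)$ nats. The tilted information accounts for the linear term only. The quadratic term is $o(\sqrt n)$ exactly when $\Delta=o(n^{3/4})$.

The next theorem disproves the conjecture. It also shows that the exceptional set in Theorem~\ref{thm:main} cannot be removed.

\begin{theorem}
\label{thm:counter}
For every $\gamma<1$ there are a stationary, strongly mixing source with twelve real values, and a regular level $d$, with the following properties under squared error with $\mathcal Y=\mathbb R$.
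\begin{enumerate}
\item For all $n$, $\R_n(d)=\R(d)$ and $\Var[\jmath_n(d)]=n\V(d)>0$.
\item $\sup_z\big|\PP[G_n>z\sqrt{\V(d)}]-Q(z)\big|=O(n^{-1/2})$.
\item For every $\epsilon\in(0,1)$ and all large $n$, $\log M^\star(n,d,\epsilon)\ge n\R(d)+n^\gamma$.
\end{enumerate}
In particular, if $\gamma>1/2$, then $V(d)=\infty$ although $\V(d)<\infty$.
\end{theorem}

Our last result replaces mixing and curvature by uniformity. Let $d$ be a level at which $\lambda=-\R'(d)$ exists and is positive. Suppose that for all large $n$, every $t$ in a fixed neighborhood of $\lambda$ equals $\lambda_n(u)$ for some level $u$. This is automatic unless $\R$ is affine from $d$ to an endpoint of $\mathcal I$. Put
\[
J_n(t)=\jmath_n(u)+tnu,\qquad f(t)=\inf_w\,[\R(w)+tw],\qquad
H_n(t)=\frac{J_n(t)-nf(t)}{\sqrt n},
\]
and define
\begin{equation}
\omega(h)\triangleq\limsup_{n\to\infty}\ \sup_F\ \E\Big[\max_{a\in F}|H_n(\lambda+a)-H_n(\lambda)|\Big],
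\label{eq:omega}
\end{equation}
where $F$ ranges over finite subsets of $[-h,h]$.

\begin{theorem}
\label{thm:uniform}
For any stationary source, let $d\in\mathcal D$ be as just described, and suppose that $\omega(h)\to0$ as $h\to0$. Then the lossy AEP holds at $d$. If the CLT holds at $d$, then so does~\eqref{eq:main}.
\end{theorem}

\begin{remark}
Let the source be any stationary signal of finite power plus independent white Gaussian noise of variance $\sigma^2$. Under squared error, for $d<\sigma^2$, the Shannon lower bound is tight and $\jmath_n(d)=-\log p(\X)-\frac n2\log(2\pi ed)$, where $p$ is the density of $\X$. Then $H_n(t)$ does not depend on $t$. So a CLT for $-\log p(\X)$, centered at $n$ times the entropy rate and with the varentropy rate as its variance, gives~\eqref{eq:main} at every $d<\sigma^2$, with no mixing assumption.
\end{remark}

\subsection{Technical tools}

\subsubsection{Test channels}
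A \emph{test channel} consists of a reference distribution $\nu$ and a transition kernel $e^{\imath(\x,\y)}\nu(d\y)$. Its output may carry a label from a finite set, which the distortion ignores. Its \emph{information} and \emph{distortion} are the random variables $I=\imath(\X,\Y)$ and $S=\rho_n(\X,\Y)$. By~\eqref{eq:gibbs}, the optimal channel at level $u$ satisfies
\begin{equation}
I+\lambda_n(u)(S-nu)=\jmath_n(u).
\label{eq:optimal}
\end{equation}

\begin{lemma}
\label{lem:channel}
Every test channel satisfies, for all levels $v,d$ and all $z\ge0$,
\begin{gather}
\jmath_n(v)\le I+\lambda_n(v)(S-nv)+\xi,
\label{eq:compete}\\
\PP\big[S\le nd,\ -\log\nu(\ball(\X,d))>I+z\big]\le e^{-z}.
\label{eq:toball}
\end{gather}
\end{lemma}
\begin{proof}
Integrating~\eqref{eq:KKT} against $\nu$ gives $\E\exp\{\jmath_n(v)-\lambda_n(v)(S-nv)-I\}\le1$, and Markov's inequality gives~\eqref{eq:compete}. Given $\X=\x$, the event in~\eqref{eq:toball} is a subset of $\ball(\x,d)$ on which the density is below $e^{-z}/\nu(\ball(\x,d))$.
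\end{proof}

Inequality~\eqref{eq:compete} is a form of the pointwise converse in~\cite{Kont,KZ}. By~\eqref{eq:ballconverse}, \eqref{eq:toball} and a diagonal argument, the lossy AEP holds if for every $\zeta>0$ there are test channels with
\begin{equation}
\limsup_{n\to\infty}\PP\big[S>nd\ \text{ or }\ I>\jmath_n(d)+\zeta\sqrt n\big]\le\zeta.
\label{eq:goal}
\end{equation}

We build test channels in two ways. First, sub-blocks can be processed in sequence, with kernels that depend on the past but with fixed reference distributions. Their informations and distortions add. Second, we can run $N$ channels on one block, keep one output by any rule, and append its index as a label. Take as reference a uniform label followed by the corresponding reference distribution. The information then exceeds that of the selected channel by at most $\log N$.

\begin{lemma}[Splitting]
\label{lem:split}
Let $d\in\mathcal D$. Split $\X$ into a fixed number of consecutive blocks whose lengths $n_i$ tend to infinity. Apply the optimal channel at level $d$ to each block, independently given $\X$. The totals $I',S'$ satisfy
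\[
\E\big|I'+\lambda_n(d)(S'-nd)-\jmath_n(d)\big|=o(\sqrt n).
\]
\end{lemma}
\begin{proof}
The variable inside the absolute value is at least $-\xi$, by~\eqref{eq:compete}. By~\eqref{eq:means}, its mean is $\sum_in_i\R_{n_i}(d)-n\R_n(d)=o(\sqrt n)$.
\end{proof}

\subsubsection{Neighboring levels}
The conditions in~\eqref{eq:D} hold one level at a time. We need them uniformly on a set that is thick near $d$.

\begin{definition}
\label{def:good}
A regular level $d$ is \emph{good} if it belongs to a set $\mathcal A\subset\mathcal I$ such that $\mathrm{dist}(d+s,\mathcal A)=o(|s|)$ as $s\to0$, and
\[
\sup_{u\in\mathcal A}\Var[\jmath_n(u)]=O(n),\qquad
\sup_{u\in\mathcal A}\big(\R_n(u)-\R(u)\big)=o(n^{-1/2}).
\]
\end{definition}

We prove Theorem~\ref{thm:criterion}, and the mixing case of Theorem~\ref{thm:main}, at every good level.

\begin{lemma}
\label{lem:good}
Almost every regular level in $\mathcal D$ is good. At a good level, as $n\to\infty$ and $s\to0$ jointly,
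\begin{align}
\R_n(d+s)&=\R(d)-\lambda s+\tfrac12\kappa s^2+o(s^2+n^{-1/2}),
\label{eq:Rn}\\
\lambda_n(d+s)&=\lambda-\kappa s+o(|s|+n^{-1/4}).
\label{eq:slope}
\end{align}
\end{lemma}
\begin{proof}
Appendix~\ref{app:tools}.
\end{proof}

\begin{lemma}[Concentration of the distortion]
\label{lem:conc}
Let $d$ be good, with set $\mathcal A$, and let $\eta\in(0,1]$. There are $s_0>0$ and $n_0$ with the following property. If $n\ge n_0$, $u\in\mathcal A$ and $\eta\max(|u-d|,n^{-1/4})\le s\le s_0$, then for some $v_+,v_-\in\mathcal A$,
\[
|S_n(u)-nu|\le ns+\frac\Theta s,\qquad
\Theta=\frac4\kappa\sum_\pm\big(|\tilde\jmath_n(u)-\tilde\jmath_n(v_\pm)|+\xi_\pm\big).
\]
In particular, $\|\Theta\|_2\le C\sqrt n$, with $C$ independent of $\eta$.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:compete} at a level $v$ to the optimal channel at level $u$, and use~\eqref{eq:optimal}. This gives
\begin{align}
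(\lambda_n(u)-\lambda_n(v))(S_n(u)-nv)
&\le\jmath_n(u)-\jmath_n(v)-\lambda_n(u)n(v-u)+\xi\notag\\
&\le\tilde\jmath_n(u)-\tilde\jmath_n(v)+\xi,
\label{eq:key}
\end{align}
where the second step uses $\R_n(v)\ge\R_n(u)-\lambda_n(u)(v-u)$.

Since $|u-d|\le s/\eta$, for small $s_0$ there are $v_\pm\in\mathcal A$ with $s/2\le\pm(v_\pm-u)\le s$. By~\eqref{eq:slope}, $\pm(\lambda_n(u)-\lambda_n(v_\pm))\ge\kappa s/4$ when $s_0$ is small and $n_0$ is large. Taking $v=v_+$ and $v=v_-$ in~\eqref{eq:key} bounds $S_n(u)$ from above and from below as claimed.
\end{proof}

Convexity is used in a similar way in statistical mechanics, to deduce concentration of the energy from concentration of the free energy; see~\cite{GG}.

\section{Converse}
\label{sec:converse}

\subsection{Necessity of the criterion}

We first show that all nearly optimal channels give the same distortion up to $o_P(n^{3/4})$.

\begin{lemma}
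\label{lem:pin}
Let $d$ be good. Suppose that a sequence of test channels satisfies
\[
I'+\lambda_n(d)(S'-nd)\le\jmath_n(d)+o_P(\sqrt n).
\]
If these channels and the optimal channels act on the same $\X$, then $S'-S_n(d)=o_P(n^{3/4})$.
\end{lemma}
\begin{proof}
Fix $\delta>0$ and put $v_\pm=d\pm\delta n^{-1/4}$. By~\eqref{eq:slope},
\[
h_\pm\triangleq\pm(\lambda_n(d)-\lambda_n(v_\pm))=(\kappa\delta+o(1))n^{-1/4}.
\]
Define two functions of $\X$ by
\[
h_\pm Z_\pm=\jmath_n(d)-\jmath_n(v_\pm)-\lambda_n(v_\pm)\,n(v_\pm-d).
\]
Convexity gives $\R_n(d)-\R_n(v_\pm)\le\lambda_n(d)(v_\pm-d)$, so $\E Z_\pm\le\delta n^{3/4}$. Applying~\eqref{eq:compete} at $v_\pm$ to both channels gives
\[
\pm(S'-nd)\le Z_\pm+o_P(n^{3/4}),\qquad
\pm(S_n(d)-nd)\le Z_\pm+\xi_\pm/h_\pm.
\]
Put $Z=\sum_\pm(Z_\pm+\xi_\pm/h_\pm)$. The second pair of inequalities shows that $Z\ge0$. Both pairs together show that $|S'-S_n(d)|\le Z+o_P(n^{3/4})$. Since $\E Z\le(2\delta+o(1))n^{3/4}$ and $\delta$ is arbitrary, Markov's inequality completes the proof.
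\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}, necessity]
Let the lossy AEP hold at a good level $d$. Given $\x$, draw the output from $\nu_n$ conditioned on $\ball(\x,d)$, or from $\nu_n$ itself if that ball has measure zero. With probability tending to one,
\[
S'\le nd,\qquad I'=-\log\nu_n(\ball(\X,d))=\jmath_n(d)+o_P(\sqrt n).
\]
Since $\lambda_n(d)\to\lambda>0$, inequality~\eqref{eq:compete} forces $S'=nd+o_P(\sqrt n)$. Lemma~\ref{lem:pin} now gives~\eqref{eq:criterion}.
\end{proof}

\subsection{A counterexample}

The source switches slowly between two distributions. At slope $1$ they have the same optimal output distribution, and their tilted informations have the same mean and variance, but their distortions differ. States that leave the optimal output distribution unchanged also appear in~\cite{MWZ}.

For $t,b>0$, put
\begin{equation}
J^{t,b}(x)=-\log\frac{e^{-t(x-b)^2}+e^{-t(x+b)^2}}2=t(x^2+b^2)-\log\cosh(2tbx).
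\label{eq:Jtb}
\end{equation}

\begin{lemma}
\label{lem:pair}
There are symmetric distributions $P_1,P_{-1}$ on twelve common real points, with average $P_0$, constants $b_*,d,\theta,\kappa,v>0$ and $r$, and positive functions $b_s(t)$ defined near $t=1$, with the following properties. For $s\in\{-1,0,1\}$, write $J_{s,t}=J^{t,b_s(t)}$ and let $\E_s$ denote expectation under $P_s$. Then
\begin{gather}
\E_s\exp\{J_{s,t}(X)-t(X-y)^2\}\le1\quad\text{for all }y\in\mathbb R,
\label{eq:pairKKT}\\
\E_s[J_{s,1+h}(X)]=r+d+(d+s\theta)h-\frac{h^2}{2\kappa}+O(|h|^3).
\label{eq:pairmean}
\end{gather}
Moreover, $b_s(1)=b_*$, the function $J=J^{1,b_*}$ has variance $v$ under every $P_s$, and the channel $x\mapsto\pm b_*$ with probabilities $\frac12e^{J(x)-(x\mp b_*)^2}$ has mean distortion $d$ under $P_0$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:pair}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
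We may assume $1/2<\gamma<1$. Choose $p$ with $1<p<2/(1+\gamma)$.

\emph{The source.} Take a stationary renewal process on $\mathbb Z$ whose holding times satisfy $\PP[T\ge k]=k^{-p}$ for $k\ge1$. Give each holding interval an independent fair sign, and let $\sigma_i$ be the sign at time $i$. Given the sequence $\sigma$, draw the letters $X_i\sim P_{\sigma_i}$ independently. The sign, the residual holding time and $X_i$ together form a stationary, irreducible, aperiodic Markov chain on a countable set. Such a chain is strongly mixing~\cite[Th.~3.2]{Bradley}, and hence so is the source.

\emph{The informational quantities.} Put $J_t^\sigma=\sum_{i\le n}J_{\sigma_i,t}(X_i)$. By~\eqref{eq:pairKKT}, for $t$ near $1$,
\begin{equation}
\E\big[\exp\{J^\sigma_t-t\rho_n(\X,\y)\}\,\big|\,\sigma\big]\le1\quad\text{for all }\y.
\label{eq:condKKT}
\end{equation}
As in Lemma~\ref{lem:channel}, every test channel has $\E\exp\{J_t^\sigma-tS-I\}\le1$. Jensen's inequality then gives $I(\X;\Y)+t\,\E S\ge\E J_t^\sigma$.

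In the other direction, consider the memoryless channel with density $e^{J_{0,t}(x)-t(x-y)^2}$ relative to the uniform law on $\pm b_0(t)$. It has $I+tS=\sum_iJ_{0,t}(X_i)$ and $I(\X;\Y)\le\E I$. By~\eqref{eq:pairmean}, the two bounds give, uniformly in $n$,
\[
\inf_u[\R_n(u)+(1+h)u]=r+d+dh-\frac{h^2}{2\kappa}+O(|h|^3).
\]
Convex duality yields $\R_n(d+s)=r-s+\kappa s^2/2+O(|s|^3)$, uniformly in $n$. Hence $d$ is regular, $\R_n(d)=\R(d)=r$, and $\lambda_n(d)=1$.

At $t=1$ the two bounds coincide. So the memoryless channel is optimal at level $d$, its output law is its reference law, and
\[
\jmath_n(d)=\sum_{i=1}^nJ(X_i)-nd.
\]
Given $\sigma$, the terms $J(X_i)$ are independent and bounded, with mean $r+d$ and variance $v$. This proves property~1. The Berry--Esseen theorem, applied conditionally on $\sigma$, proves property~2.

\emph{The signs are unbalanced.} Fix $K>0$ and put $\ell=Kn^{(1+\gamma)/2}$. Let $N$ count the holding intervals contained in $[1,n]$ that have length at least $\ell$. The number of renewals up to time $n$ is asymptotic to $n/\E T$, and $n\ell^{-p}\to\infty$. Hence $N\to\infty$ in probability.

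By Erd\H{o}s's form of the Littlewood--Offord inequality~\cite{Erdos}, a sum of $N$ numbers of size at least $\ell$ with independent fair signs lies in a given open interval of length $2\ell$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}$. Conditioning on the renewal times and the other signs, we obtain
\begin{equation}
\PP\Big[\Big|\sum_{i\le n}\sigma_i\Big|\ge Kn^{(1+\gamma)/2}\Big]\to1.
\label{eq:unbalanced}
\end{equation}

\emph{The code size.} Take $K=(2+1/\kappa)/\theta$, and condition on a sequence $\sigma$ in the event in~\eqref{eq:unbalanced}. Let $h=\pm n^{(\gamma-1)/2}$ have the sign of $\sum_{i\le n}\sigma_i$, and put $t=1+h$. By~\eqref{eq:pairmean}, for large $n$,
\[
\E[J_t^\sigma-tnd\mid\sigma]=nr+\theta h\sum_{i\le n}\sigma_i-\frac{nh^2}{2\kappa}+O(n|h|^3)\ge nr+2n^\gamma.
\]
The conditional variance is $O(n)$. So $J_t^\sigma-tnd\ge nr+\frac32n^\gamma$ with conditional probability $1-O(n^{1-2\gamma})$. By~\eqref{eq:condKKT}, the conditional probability that this occurs and a given word covers $\X$ is at most $\exp(-nr-\frac32n^\gamma)$. Thus a codebook with at most $\exp(nr+n^\gamma)$ words covers $\X$ with probability $o(1)$, uniformly over codebooks. This proves property~3.
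\end{proof}

\section{Achievability}
\label{sec:ach}

\subsection{Correcting the distortion}

Suppose that the first part of a block has exceeded its distortion budget by $e$, which may be negative. We use the remaining letters to cancel $e$ at a price close to $\lambda e$. For memoryless sources, this exchange of distortion for rate can be made by perturbing the joint type; see, for example,~\cite{LiLi}. Here we use only optimal channels at nearby levels.

A \emph{corrector} on $m$ letters is a family of test channels indexed measurably by $e\in\mathbb R$, with a common reference distribution. We apply it with a random $e$ that may depend arbitrarily on the $m$ source letters.

\begin{lemma}
\label{lem:correct}
Let $d$ be good. There is a constant $C$ such that, for every $T\ge1$ and all large $m$, some corrector on $m$ letters has the following property. For every random $e$, outside an event of probability at most $\PP[|e|>m^{3/4}]+CT^{-4}$,
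\[
S+e\le md,\qquad I\le m\R(d)+\lambda e+CT^2\sqrt m.
\]
\end{lemma}

\begin{proof}
\emph{Sub-blocks.} Put $b_k=4Tm^{3/4}2^{-2k/3}$, and let $L$ be the least $k$ with $b_k\le\sqrt m$. For fixed $T$, $2^L$ has order $m^{3/8}$. Split the letters into $L$ blocks, with lengths $m_k=\lfloor m2^{-k}\rfloor$ for $k<L$ and the remainder as $m_L$. For large $m$ we have $\frac12m2^{-k}\le m_k\le3m2^{-k}$. Hence $r_k=b_k/m_k$ satisfies
\begin{equation}
m_kr_k^4\ge T^42^{k/3},\qquad m_kr_k^2\le32\,T^2\sqrt m\,2^{-k/3}.
\label{eq:scales}
\end{equation}
Also, $\min_km_k\to\infty$ and $\max_kr_k\to0$ as $m\to\infty$.

By Definition~\ref{def:good}, we can choose $\mathcal U_k\subset\mathcal A$ with one point within $r_k/8$ of each of the nine numbers $d+ir_k/4$, $|i|\le4$. Every point of $[d-r_k,d+r_k]$ is then within $r_k/4$ of $\mathcal U_k$, and $|u-d|\le2r_k$ for $u\in\mathcal U_k$.

\emph{The corrector.} Start from $e_1=e+\sqrt m$. At step $k$, choose the level $u_k\in\mathcal U_k$ nearest to $d-e_k/m_k$, and apply the optimal channel at that level to block $k$. Call its information and distortion $I_k$ and $S_k$, and set
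\[
e_{k+1}=e_k+S_k-m_kd.
\]
With the chosen levels as labels, $I\le\sum_kI_k+L\log9$.

\emph{The exceptional event.} Draw in advance the outputs for all pairs $(k,u)$ with $u\in\mathcal U_k$, independently given the source and $e$. The corrector only selects among them. By stationarity, each block and its output have the law of an optimal pair. Lemma~\ref{lem:conc} with $s=r_k/8$ and $\eta=1/16$, together with Chebyshev's inequality, shows that
\begin{equation}
|S_{m_k}(u)-m_ku|\le b_k/4,\qquad|\tilde\jmath_{m_k}(u)|\le m_kr_k^2
\label{eq:typical}
\end{equation}
hold for block $k$ except with probability $C/(m_kr_k^4)$. By~\eqref{eq:scales}, these probabilities sum over all $(k,u)$ to at most $CT^{-4}$. No independence between blocks is used. Assume from now on that~\eqref{eq:typical} always holds and that $|e|\le m^{3/4}$.

\emph{Distortion.} We have $|e_1|\le b_1$. If $|e_k|\le b_k$, then
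\[
|e_{k+1}|\le m_k|u_k-d+e_k/m_k|+|S_k-m_ku_k|\le b_k/2\le b_{k+1}.
\]
Hence $|e_{L+1}|\le\sqrt m$, which means that
\begin{equation}
-2\sqrt m\le S-md+e\le0.
\label{eq:landing}
\end{equation}

\emph{Information.} Since $m_k^{-1/4}\le r_k$, relations~\eqref{eq:optimal}, \eqref{eq:Rn}, \eqref{eq:slope} and~\eqref{eq:typical} give
\begin{align*}
I_k&=\tilde\jmath_{m_k}(u_k)+m_k\R_{m_k}(u_k)-\lambda_{m_k}(u_k)(S_k-m_ku_k)\\
&\le m_k\R(d)-\lambda(S_k-m_kd)+Cm_kr_k^2.
\end{align*}
Summing over $k$, and using~\eqref{eq:scales}, \eqref{eq:landing} and $L=O(\log m)$, proves the bound on $I$.
\end{proof}

\subsection{Sufficiency of the criterion}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}, sufficiency]
Let $d$ be good and assume~\eqref{eq:criterion}. Fix $T\ge1$ and $\delta\in(0,1/2)$, and put $m=\lfloor\delta n\rfloor$. Apply the optimal channel at level $d$ to the first $n-m$ letters, obtaining $I_1$ and $S_1$. Then $e=S_1-(n-m)d=o_P(n^{3/4})$. Apply Lemma~\ref{lem:correct} to the last $m$ letters. Except with probability $CT^{-4}+o(1)$, the combined channel has
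\begin{equation}
S\le nd,\qquad I\le I_1+\lambda e+m\R(d)+CT^2\sqrt m.
\label{eq:combined}
\end{equation}

For comparison, also apply the optimal channel at level $d$ to the last $m$ letters. Let $I_2$ and $S_2$ be its information and distortion, and let $\jmath'$ be the tilted information of those letters. Lemma~\ref{lem:split} gives
\begin{align*}
\jmath_n(d)&=I_1+I_2+\lambda_n(d)(e+S_2-md)+o_P(\sqrt n)\\
&=I_1+\lambda e+\jmath'+o_P(\sqrt n).
\end{align*}
The second step uses~\eqref{eq:optimal}. It is valid because $\lambda_n(d)$ and $\lambda_m(d)$ are $\lambda+o(n^{-1/4})$, while $e$ and $S_2-md$ are $o_P(n^{3/4})$.

By Chebyshev's inequality, $\jmath'\ge m\R(d)-T^2\sqrt m$ except with probability $CT^{-4}$. Therefore~\eqref{eq:combined} yields $S\le nd$ and $I\le\jmath_n(d)+CT^2\sqrt{\delta n}$, except with probability $CT^{-4}+o(1)$. Taking $T$ large and then $\delta$ small gives~\eqref{eq:goal}, and hence the lossy AEP.

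Lemma~\ref{lem:good} gives the assertion for almost every regular level in $\mathcal D$. The last sentence of the theorem follows from Lemma~\ref{lem:AEP}.
\end{proof}

\subsection{Verifying the criterion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:criterion}, it suffices to prove~\eqref{eq:criterion} at almost every regular level in $\mathcal D$.

\emph{Strongly mixing sources.} Let $d$ be good, and put $Z_n=(S_n(d)-nd)/n^{3/4}$. This variable has mean zero. For fixed $T\ge1$, Lemma~\ref{lem:conc} with $u=d$ and $s=Tn^{-1/4}$ gives
\begin{equation}
\|(|Z_n|-T)^+\|_2\le C/T\quad\text{for all large }n.
\label{eq:UI}
\end{equation}
In particular, $\|Z_n\|_2\le C$.

Fix $K$ and split $\X$ into $K$ blocks with lengths $n_i\in\{\lfloor n/K\rfloor,\lceil n/K\rceil\}$. Use the channel of Lemma~\ref{lem:split}, and write
\[
S'-nd=\sum_{i=1}^Kn_i^{3/4}Z^{(i)},
\]
where $Z^{(i)}$ has the law of $Z_{n_i}$.

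Let $|i-k|\ge2$, and clip $Z^{(i)}$ and $Z^{(k)}$ to $[-T,T]$. The clipped variables are independent given $\X$, so their covariance is that of their conditional means. These are bounded functions of blocks at least $\lfloor n/K\rfloor$ apart. By the covariance inequality for strong mixing~\cite{Ibragimov}, the covariance has absolute value at most $4T^2\alpha(\lfloor n/K\rfloor)$, which tends to zero. By~\eqref{eq:UI}, removing the clipping changes it by at most $C/T$. Since $T$ is arbitrary, $\E[Z^{(i)}Z^{(k)}]\to0$.

There are at most $3K$ other pairs $(i,k)$, so
\[
\limsup_{n\to\infty}\frac{\E[(S'-nd)^2]}{n^{3/2}}\le\frac{CK}{K^{3/2}}=\frac C{\sqrt K}.
\]
Lemmas~\ref{lem:split} and~\ref{lem:pin} give $S_n(d)-S'=o_P(n^{3/4})$ for each $K$. Letting $K\to\infty$ proves~\eqref{eq:criterion}.

\emph{Sources satisfying~\eqref{eq:continuity}.} Let $\{w_l\}$ be a countable dense subset of $\mathcal D$. For each rational $\delta\in(0,1)$, the countably many sets
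\[
\{u\in\mathcal D:\ \Var[\jmath_n(u)-\jmath_n(w_l)]\le\delta^4n\ \text{ for all }n\ge N'\},\qquad l,N'\ge1,
\]
cover $\mathcal D$. Intersect them with the sets $\mathcal A_{k,N}$ in the proof of Lemma~\ref{lem:good}, and repeat the density argument given there. It follows that almost every regular $d\in\mathcal D$ has the following property: for every rational $\delta\in(0,1)$, one of these intersections can serve as $\mathcal A$ in Definition~\ref{def:good}.

Apply Lemma~\ref{lem:conc} with this set, $u=d$, $\eta=\delta$ and $s=\delta n^{-1/4}$. Now $\|\tilde\jmath_n(d)-\tilde\jmath_n(v_\pm)\|_2\le2\delta^2\sqrt n$, and so
\[
\|S_n(d)-nd\|_2\le(1+16/\kappa+o(1))\,\delta n^{3/4}.
\]
Letting $\delta\to0$ proves~\eqref{eq:criterion}.
\end{proof}

\subsection{Levels without curvature}

Where $\R$ is nearly affine, the distortion of an optimal channel need not concentrate, and Lemma~\ref{lem:conc} does not apply. A different corrector uses the fact that errors within a nearly affine range are cheap to undo.

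Assume the hypotheses of Theorem~\ref{thm:uniform}. Fix $h_0\in(0,\lambda)$ with $\omega(h_0)<\infty$. Put $g(s)=\R(d+s)-\R(d)+\lambda s$, so that $g(s)=o(|s|)$ as $s\to0$.

Suppose that $m$ letters are split into blocks of large lengths $m_k$, and let $J^{(k)}(\lambda)$ be $J_{m_k}(\lambda)$ evaluated on block $k$. Then
\begin{equation}
\E\Big|\sum_kJ^{(k)}(\lambda)-J_m(\lambda)\Big|\le2+\sum_km_k\big(\R_{m_k}(d)-\R(d)\big).
\label{eq:additive}
\end{equation}
Indeed, applying~\eqref{eq:compete} to the product of the optimal channels of slope $\lambda$ shows that the difference is at least $-\xi$. Its mean is bounded using
\begin{equation}
\R(d)+\lambda d\le\frac1n\E J_n(\lambda)=\min_u[\R_n(u)+\lambda u]\le\R_n(d)+\lambda d.
\label{eq:meanJ}
\end{equation}

\begin{lemma}
\label{lem:reflect}
For $0<h\le h_0$ and all large $m$, some corrector on $m$ letters satisfies, for every random $e$,
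\[
\max\big\{I+\lambda S-J_m(\lambda),\ h\,|S-md+e|\big\}\le m\,g(-e/m)+\Xi,
\]
where $\Xi\ge0$ and $\E\Xi\le(15\,\omega(h)+o(1))\sqrt m$.
\end{lemma}
\begin{proof}
Appendix~\ref{app:reflect}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Fix small $h,\delta>0$, and put $m=\lfloor\delta n\rfloor$. Apply Lemma~\ref{lem:reflect} to the first $n-m$ letters, with parameter $h$ and $e=0$. Denote its error term by $\Xi_1$. The resulting distortion excess $e'$ satisfies $|e'|\le\Xi_1/h=O_P(\sqrt n)$.

Apply the lemma to the last $m$ letters, with parameter $h_0$ and $e=e'+\delta^{1/4}\sqrt n$. Then $m\,g(-e/m)=o_P(\sqrt n)$, and the error term has $\E\Xi_2\le C\sqrt{\delta n}$. Hence, except with probability $C\delta^{1/4}+o(1)$, the total distortion satisfies
\[
-2\delta^{1/4}\sqrt n\le S-nd\le0.
\]
On this event, \eqref{eq:additive} shows that the total information satisfies
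\[
I\le J_n(\lambda)-\lambda nd+2\lambda\delta^{1/4}\sqrt n+\Xi_1+\Xi_2+o_P(\sqrt n).
\]

Finally, $J_n(\lambda)-\lambda nd-\jmath_n(d)$ equals $\sqrt n\,[H_n(\lambda)-H_n(\lambda_n(d))]$ plus a deterministic number. The first part is $o(\sqrt n)$ in $L^1$, because $\lambda_n(d)\to\lambda$ and $\omega(h)\to0$. The mean of the whole expression is nonpositive, by~\eqref{eq:meanJ}. Therefore
\[
J_n(\lambda)-\lambda nd\le\jmath_n(d)+o_P(\sqrt n).
\]
Taking $h$ and $\delta$ small gives~\eqref{eq:goal}. Lemma~\ref{lem:AEP} completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A CLT for the tilted information at one distortion level does not determine the dispersion, even for a strongly mixing source under squared error. For strongly mixing sources, however, the regular levels at which this implication fails form a null set. The proof rests on three facts.
\begin{itemize}
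\item The tilted information at nearby levels bounds the distortion of an unknown optimal channel (Lemma~\ref{lem:conc}).
\item At a good level, all nearly optimal channels have nearly the same distortion (Lemma~\ref{lem:pin}). This lets us apply mixing to a product channel instead of the optimal one.
\item A distortion error can be cancelled over shrinking blocks without any independence (Lemma~\ref{lem:correct}).
\end{itemize}

Several questions remain open.
\begin{itemize}
\item Can strong mixing in Theorem~\ref{thm:main} be replaced by ergodicity alone? By Theorem~\ref{thm:criterion}, this is a question about~\eqref{eq:criterion}.
\item Levels with $\kappa=0$ are covered only under the equicontinuity condition of Theorem~\ref{thm:uniform}. Does Theorem~\ref{thm:main} extend to almost all of them?
\item The counterexample uses holding times with tail exponent below $4/3$. What is the slowest mixing rate that rules out exceptional regular levels?
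\end{itemize}

\appendices

\section{Proofs in Section~\ref{sec:results}}
\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:AEP}}

Let $\epsilon_n(a)$ be the infimum of the probability of not covering $\X$, over codebooks of size $M=\lfloor\exp(n\R(d)+a\sqrt n)\rfloor$. Let $G\sim\mathcal N(0,V)$. Statement (iii) is equivalent to the convergence $\epsilon_n(a)\to\PP[G>a]$ at every continuity point $a$ of the law of $G$.

Apply~\eqref{eq:ballconverse} to the uniform distribution on a codebook of size $M$. For $\eta>0$ this gives the converse of~\cite[Th.~7]{KV} in the form
\begin{equation}
\PP[\X\text{ is covered},\ G_n>a+\eta]\le e^{-\eta\sqrt n}.
\label{eq:covered}
\end{equation}
Random coding gives $\epsilon_n(a)\le\E\exp\{-M\nu_n(\ball(\X,d))\}$~\cite[Cor.~11]{KV}. So under (i), for every $\eta>0$,
\[
\PP[G_n>a+\eta]-o(1)\le\epsilon_n(a)\le\PP[G_n>a-\eta]+o(1).
\]
Thus (ii) and (iii) are equivalent under (i).

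Now assume (ii) and (iii), and fix $\delta>0$. Choose continuity points $a_1<\dots<a_k$, at most $\delta$ apart, with $\PP[a_1<G\le a_k]\ge1-\delta$. For each $i$, take a codebook attaining $\epsilon_n(a_i)+o(1)$, and let $E_i$ be the event that it covers $\X$.

Both $\PP[E_i]$ and $\PP[G_n\le a_i]$ tend to $\PP[G\le a_i]$. By~\eqref{eq:covered} and continuity at $a_i$, $\PP[E_i\cap\{G_n>a_i\}]\to0$. Hence $\PP[\{G_n\le a_i\}\setminus E_i]\to0$.

Let $\nu_n$ be the average of the uniform distributions on the $k$ codebooks. With probability at least $1-\delta-o(1)$,
\[
-\log\nu_n(\ball(\X,d))\le\jmath_n(d)+\delta\sqrt n+\log k.
\]
A diagonal argument and~\eqref{eq:ballconverse} give (i). \qed

\subsection{Proof of Lemma~\ref{lem:good}}

The functions $\sqrt n(\R_n-\R)$ are continuous on $\mathcal I$. By Egorov's theorem, the Borel set on which they tend to zero is, up to a null set, a countable union of sets $B_k$ on which they do so uniformly. The sets
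\[
\mathcal A_{k,N}=\{u\in B_k:\ \Var[\jmath_n(u)]\le Nn\ \text{ for all }n\ge N\}
\]
therefore cover almost all of $\mathcal D$. By Lebesgue's density theorem, almost every $d\in\mathcal A_{k,N}$ is a density point of the closure of $\mathcal A_{k,N}$. At such a point, $\mathrm{dist}(d+s,\mathcal A_{k,N})=o(|s|)$. This proves the first claim, and does not require $\mathcal A_{k,N}$ to be measurable.

Let $d$ be good. The lower bound in~\eqref{eq:Rn} follows from $\R_n\ge\R$ and~\eqref{eq:regular}. For the upper bound, choose $a_\pm\in\mathcal A$ with $a_-\le d+s\le a_+$ and $a_\pm=d+s+o(|s|)$. Then
\[
\R_n(a_\pm)=\R(d)-\lambda(a_\pm-d)+\tfrac12\kappa s^2+o(s^2+n^{-1/2}).
\]
Convexity bounds $\R_n(d+s)$ by the chord through these two points, which gives~\eqref{eq:Rn}.

Put $r=|s|+n^{-1/4}$ and fix $\eta>0$. By convexity, $\R_n'(d+s)$ lies between the difference quotients with steps $\pm\eta r$. By~\eqref{eq:Rn}, these equal $-\lambda+\kappa s\pm\kappa\eta r/2+o(r)$. Since $\eta$ is arbitrary, \eqref{eq:slope} follows. \qed

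\section{Proof of Lemma~\ref{lem:pair}}
\label{app:pair}

Let $b_*\in(0,1)$ be the positive root of $b=\tanh2b$, and put $\beta=2b_*$. Strict concavity of $\tanh$ on $(0,\infty)$ gives $2\,\mathrm{sech}^2\beta<1$. For a symmetric distribution $P$, put $\Lambda(z)=\E\log\cosh(zX)$.

\emph{Two output points suffice.} By~\eqref{eq:Jtb} and symmetry,
\[
c(y)\triangleq\E\exp\{J^{t,b}(X)-t(X-y)^2\}=e^{t(b^2-y^2)}\,\E\Big[\frac{\cosh(2tyX)}{\cosh(2tbX)}\Big].
\]
This function is even, and $c(b)=1$. Also, $c'(b)=0$ if
\begin{equation}
b=\Lambda'(2tb).
\label{eq:centroid}
\end{equation}
When $(|X|,t,b)=(1,1,b_*)$, we have $(\log c)'(y)=2(\tanh2y-y)$. So $c$ attains its maximum only at $\pm b_*$, and $c''(b_*)<0$.

Now let $|X|,t,b$ be within $\eta$ of $1,1,b_*$. As $\eta\to0$, the function $c$ and its first two derivatives converge uniformly on compact sets to those in the case just treated. Moreover, $c(y)\to0$ as $|y|\to\infty$, uniformly in the parameters. So for small $\eta$, $c$ is concave on fixed neighborhoods of $\pm b_*$ and less than $1$ elsewhere. Thus~\eqref{eq:centroid} implies $c\le1$.

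Fix such an $\eta$. Take it small enough that also $2\Lambda''(\beta)<1$ and $1-\eta>b_*$. Then $J=J^{1,b_*}$ is strictly increasing on $[1-\eta,1+\eta]$, since $J'(x)=2(x-b_*\tanh\beta x)$.

\emph{Dependence on the slope.} Suppose that $\Lambda'(\beta)=b_*$. By the implicit function theorem, \eqref{eq:centroid} has an analytic solution $b(t)$ with
\[
b(1)=b_*,\qquad b'(1)=\frac{2b_*\Lambda''(\beta)}{1-2\Lambda''(\beta)}>0.
\]
Put $F(t)=\E J^{t,b(t)}(X)$. Differentiating and using~\eqref{eq:centroid} gives $F'(t)=\E X^2-b(t)^2$. Hence
\begin{equation}
F(1)=\E J(X),\qquad F'(1)=\E X^2-b_*^2,\qquad F''(1)=-2b_*b'(1)<0.
\label{eq:derivs}
\end{equation}
The channel in the lemma has $\E[Y\mid X]=b_*\tanh\beta X$. Its mean distortion is therefore $\E X^2-2b_*\Lambda'(\beta)+b_*^2=F'(1)$.

\emph{Choice of the distributions.} The six analytic functions
\[
1,\qquad x\tanh\beta x,\qquad x^2\,\mathrm{sech}^2\beta x,\qquad J(x),\qquad J(x)^2,\qquad x^2
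\]
are linearly independent. Indeed, only $J^2$ grows like $x^4$ on the real line. At the complex point $\mathrm i\pi/(2\beta)$, the second, third and fourth functions have a simple pole, a double pole and a logarithmic singularity, respectively. The remaining two are $1$ and $x^2$.

The determinant of their values at $x_1,\dots,x_6$ is thus a nonzero analytic function. Choose six points in $(1-\eta,1+\eta)$, with $x_1<1<x_6$, at which it does not vanish. The function $x\tanh\beta x$ is increasing for $x>0$ and equals $b_*$ at $1$. So there are probabilities $p_k>0$ with $\sum_kp_kx_k\tanh\beta x_k=b_*$.

Choose a vector $(q_k)$ that is orthogonal to the values of the first five functions and has $\theta\triangleq\sum_kq_kx_k^2>0$. Scale it so that $|q_k|<p_k$ for all $k$. Let $P_s$ give mass $(p_k+sq_k)/2$ to each of $\pm x_k$.

The three distributions share the values of $\Lambda'(\beta)=b_*$, $\Lambda''(\beta)$, $\E J$ and $\Var[J]>0$, while $\E_sX^2=\E_0X^2+s\theta$. The bound $c\le1$ is~\eqref{eq:pairKKT}. By~\eqref{eq:derivs}, the expansion~\eqref{eq:pairmean} holds with
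\[
d=\E_0X^2-b_*^2>0,\qquad r=\E_0J-d,\qquad\kappa=-1/F''(1).
\]
This completes the proof. \qed

\section{Proof of Lemma~\ref{lem:reflect}}
\label{app:reflect}

Let $F=\{ih/m:\ i\in\mathbb Z,\ |i|\le m\}$, and put $\varphi(a)=f(\lambda)+ad-f(\lambda+a)$. Since $f(\lambda)=\R(d)+\lambda d$, we have $\varphi\ge0$ and $\varphi(0)=0$. Since $f$ is finite and concave on $(0,\infty)$, $\varphi$ is Lipschitz on $[-h_0,h_0]$. Define the convex functions
\[
\Phi_N(s)=\max_{a\in F}\,[-as-N\varphi(a)].
\]
They are nonincreasing in $N$. Taking $a\in\{0,\pm h\}$ for the lower bound, and using the definition of $f$ for the upper bound, we get
\begin{equation}
\max\{0,\ h|s|-CN\}\le\Phi_N(s)\le N\,g(s/N).
\label{eq:Phi}
\end{equation}

\emph{One block.} On a block of length $\ell\le m$, run the optimal channel of slope $\lambda+a$ for every $a\in F$. Let $I_a$ and $S_a$ be the results, and put
\[
s_a=S_a-\ell d,\qquad c_a=I_a+\lambda S_a-J_\ell(\lambda),\qquad A_a(s)=-as-\ell\varphi(a).
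\]
For $a,a'\in F$, inequality~\eqref{eq:compete} at slope $\lambda+a'$ reads
\[
c_a\ge A_{a'}(s_a)+\sqrt\ell\,[H_\ell(\lambda+a')-H_\ell(\lambda)]-\xi_{a,a'}.
\]
For $a'=a$ it is an equality with $\xi_{a,a}=0$. Define
\[
\tau=\sqrt\ell\max_a|H_\ell(\lambda+a)-H_\ell(\lambda)|+\max_{a,a'}\xi_{a,a'}
+\max_{|a-a'|=h/m}|A_a(s_{a'})-A_{a'}(s_{a'})|.
\]
Then
\begin{equation}
\Phi_\ell(s_a)-\tau\le c_a\le A_a(s_a)+\tau\quad\text{for all }a\in F.
\label{eq:options}
\end{equation}

The second term of $\tau$ has mean $O(\log m)$. The third is at most $(h/m)(\max_aS_a+C\ell)$. We have $(\lambda+a)S_a=J_\ell(\lambda+a)-I_a$ and $\E e^{-I_a}\le1$. Together with~\eqref{eq:omega} and~\eqref{eq:meanJ}, this gives $\E\max_aS_a=O(m)$. Hence, as $\ell\to\infty$,
\begin{equation}
\E\tau\le(\omega(h)+o(1))\sqrt\ell+O(\log m).
\label{eq:tau}
\end{equation}

\emph{Selecting an output.} We claim that for every $w\in\mathbb R$, some $a\in F$ satisfies
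\begin{equation}
c_a+\Phi_\ell(2w-s_a)\le2\Phi_\ell(w)+4\tau=\Phi_{2\ell}(2w)+4\tau.
\label{eq:reflection}
\end{equation}
By~\eqref{eq:options}, the convex function $\Phi_\ell-A_a$ is at most $2\tau$ at $s_a$. It is at most $3\tau$ at $s_{a'}$ for each neighbor $a'$ of $a$ in $F$. There are three cases.
\begin{itemize}
\item If $w$ lies between $s_a$ and $s_{a'}$ for two neighbors $a,a'$, name them so that $s_a$ is at least as close to $w$ as $s_{a'}$. Then $2w-s_a$ also lies between them.
\item If $w$ exceeds every $s_a$, take $a=-h$. Then $\Phi_\ell-A_a$ is nonincreasing, and $2w-s_a>s_a$.
\item If $w$ is below every $s_a$, take $a=h$ and argue symmetrically.
\end{itemize}
In each case, $\Phi_\ell(2w-s_a)\le A_a(2w-s_a)+3\tau$. Add the upper bound in~\eqref{eq:options}. Since $A_a$ is affine and $A_a\le\Phi_\ell$, this proves~\eqref{eq:reflection}.

\emph{The corrector.} Start with $N_1=m$ and $e_1=e$. While $N_k>m^{1/4}$, take the next $m_k=\lfloor N_k/2\rfloor$ letters, and select the least $a$ satisfying~\eqref{eq:reflection} with $w=-e_k/2$. Write $c^{(k)}$, $s^{(k)}$ and $\tau_k$ for the resulting values, and put
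\[
e_{k+1}=e_k+s^{(k)},\qquad N_{k+1}=N_k-m_k.
\]
This stops at an index $L=O(\log m)$ with $m^{1/4}/2\le N_L\le m^{1/4}$. Apply the optimal channel of slope $\lambda$ to the last $N_L$ letters. For that block, $c^{(L)}=0$ and $\E|s^{(L)}|=O(m^{1/4})$.

Since $N_{k+1}\ge m_k$ and $2m_k\ge N_k-1$, inequality~\eqref{eq:reflection} gives
\[
c^{(k)}+\Phi_{N_{k+1}}(-e_{k+1})\le\Phi_{N_k}(-e_k)+4\tau_k+C.
\]
Summing over $k$ and using~\eqref{eq:Phi}, we obtain
\[
\sum_{k<L}c^{(k)}+\Phi_{N_L}(-e_L)\le m\,g(-e/m)+4\sum_{k<L}\tau_k+CL.
\]
By~\eqref{eq:options}, $c^{(k)}\ge-\tau_k$. Also,
\[
S-md+e=e_L+s^{(L)},\qquad
I+\lambda S\le\sum_{k<L}c^{(k)}+\sum_{k\le L}J^{(k)}(\lambda)+L\log|F|.
\]
By the lower bound in~\eqref{eq:Phi}, both inequalities of the lemma therefore hold with
\[
\Xi=5\sum_{k<L}\tau_k+\Big|\sum_{k\le L}J^{(k)}(\lambda)-J_m(\lambda)\Big|+h|s^{(L)}|+C(m^{1/4}+\log^2m).
\]
All block lengths tend to infinity, and the sum of their square roots is at most $3\sqrt m$ for large $m$. Since $d\in\mathcal D$, the bounds~\eqref{eq:tau} and~\eqref{eq:additive} give $\E\Xi\le(15\,\omega(h)+o(1))\sqrt m$. \qed

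\begin{thebibliography}{99}

\bibitem{shannon} C.~E. Shannon, ``Coding theorems for a discrete source with a fidelity criterion,'' \emph{IRE Nat. Conv. Rec.}, part~4, pp.~142--163, 1959.

\bibitem{IK} A.~Ingber and Y.~Kochman, ``The dispersion of lossy source coding,'' in \emph{Proc. Data Compression Conf.}, 2011; arXiv:1102.2598.

\bibitem{KV} V.~Kostina and S.~Verd\'u, ``Fixed-length lossy compression in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, pp.~3309--3338, 2012.

\bibitem{Kont} I.~Kontoyiannis, ``Pointwise redundancy in lossy data compression and universal lossy data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~1, pp.~136--152, 2000.

\bibitem{TK} P.~Tian and V.~Kostina, ``The dispersion of the Gauss-Markov source,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~10, 2019; arXiv:1804.09418.

\bibitem{TK2} P.~Tian and V.~Kostina, ``Nonstationary Gauss-Markov processes: Parameter estimation and dispersion,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~4, 2021; arXiv:1907.00304.

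\bibitem{Tasci} E.~Ta\c{s}\c{c}\i\ and V.~Kostina, ``Dispersion of Gaussian sources with memory,'' arXiv:2602.09176, 2026.

\bibitem{Csiszar} I.~Csisz\'ar, ``On an extremum problem of information theory,'' \emph{Studia Sci. Math. Hungar.}, vol.~9, pp.~57--71, 1974.

\bibitem{KZ} I.~Kontoyiannis and J.~Zhang, ``Arbitrary source models and Bayesian codebooks in rate-distortion theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~8, pp.~2276--2290, 2002.

\bibitem{YZ} E.-H. Yang and Z.~Zhang, ``On the redundancy of lossy source coding with abstract alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~4, pp.~1092--1110, 1999.

\bibitem{DK} A.~Dembo and I.~Kontoyiannis, ``Source coding, large deviations, and approximate pattern matching,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, pp.~1590--1615, 2002.

\bibitem{Krish} B.~Krishnamachari, ``A block hierarchy for rate-distortion and dispersion of binary Markov sources,'' arXiv:2603.07435, 2026.

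\bibitem{OA} B.~O\u{g}uz and V.~Anantharam, ``Pointwise lossy source coding theorem for sources with memory,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.

\bibitem{GG} S.~Ghirlanda and F.~Guerra, ``General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity,'' \emph{J. Phys. A}, vol.~31, pp.~9149--9155, 1998.

\bibitem{MWZ} E.~Martinian, G.~W. Wornell, and R.~Zamir, ``Source coding with distortion side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~10, pp.~4638--4665, 2008.

\bibitem{Bradley} R.~C. Bradley, ``Basic properties of strong mixing conditions. A survey and some open questions,'' \emph{Probab. Surveys}, vol.~2, pp.~107--144, 2005.

\bibitem{Erdos} P.~Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol.~51, pp.~898--902, 1945.

\bibitem{LiLi} X.~Li and C.~T. Li, ``New second-order achievability bounds for coding with side information via type deviation convergence,'' arXiv:2510.20241, 2025.

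\bibitem{Ibragimov} I.~A. Ibragimov, ``Some limit theorems for stationary processes,'' \emph{Theory Probab. Appl.}, vol.~7, no.~4, pp.~349--382, 1962.

\end{thebibliography}
\end{document}
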